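# Exact logarithmic rates in the Brownian approximation of the Increment Ratio Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We couple the partial sums of the Increment Ratio Statistic of a fractional Brownian motion with a Gaussian random walk, and we find the exact order of the smallest almost sure error. It is $\log n$ for filters of order at least two, and for first order filters when $H\le 1/2$. It is $(\log n)^{(2-2H)/(3-4H)}$ for first order filters when $1/2<H<5/8$.

The upper bounds come from a Komlós–Major–Tusnády theorem for bounded, even, Borel functions of a Gaussian sequence, which need not be stationary. This theorem assumes a finite moving average component, long run variances bounded below, and covariances that have a summable monotone envelope or are $O(k^{-\alpha})$ with $\alpha>3/4$.

For a multifractional Brownian motion with an $\eta$-Hölder Hurst function, $\max H<\eta\le1$, and a filter of order at least two, we deduce a Gaussian approximation over all windows at once. For a range of bandwidths it gives a simultaneous confidence band.

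## Introduction

This paper asks how closely the Increment Ratio Statistic (IRS), viewed as a process in time, can follow a Brownian motion.

The IRS was proposed by Surgailis, Teyssière and Vaičiulis [25] and by Bardet and Surgailis [3]. It estimates the Hurst index $H$ of a fractional Brownian motion (fBm) by averaging a bounded, discontinuous function of two consecutive increments. Bertrand, Fhima and Guillin [6] derived its central limit theorem (CLT) from the Breuer–Major theorem [9]. They then passed to multifractional Brownian motion (mBm) by freezing the Hurst function near a given time.

Their remarks raise two questions: the speed of convergence, and a limit theorem for the whole trajectory, with which one could test whether $H(t)>1/2$ at all times. Bardet and Surgailis [4] proved finite-dimensional CLTs and uniform consistency rates for the local IRS. Mies and Wilkens [19] proved a functional CLT for the integrated Hurst function in a different model, the Itô mBm.

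A strong approximation addresses both questions. For independent variables with exponential moments, the optimal error is $\log n$, by Komlós, Major and Tusnády [15] (KMT) and Sakhanenko [24]. Under dependence, Berkes, Liu and Wu [5] obtained errors $o(n^{1/q})$; see [8, 27] for recent developments. Merlevède and Rio [18] reached $\log n$ for bounded functions of geometrically ergodic Markov chains. For Breuer–Major sums, quantitative CLTs are given in [22] and weak invariance principles in [17, 20]. We know of no published logarithmic rate for nonlinear functions of Gaussian sequences with polynomially decaying correlations.

For the IRS of fBm, we prove matching upper and lower bounds of the following orders.

| Order $p$ of the filter | Hurst index | Smallest almost sure error |
|---|---|---|
| $p\ge2$ | $0<H<1$ | $\log n$ |
| $p=1$ | $0<H\le1/2$ | $\log n$ |
| $p=1$ | $1/2<H<5/8$ | $(\log n)^{(2-2H)/(3-4H)}$ |

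In the last case the CLT holds with the usual normalization, but the KMT rate fails. Long memory produces rare windows of length $\ell$ on which the centered sum reaches $\ell^{2H-1}\log n$, whereas Brownian increments stay of order $\sqrt{\ell\log n}$. The exponent comes from the length at which these two quantities meet.

Several ingredients of the proof are known. Ledoux, Nourdin and Peccati [16] bounded Wasserstein distances by Stein kernels along a Gaussian interpolation. Chatterjee [10] used Stein coefficients to reprove the KMT theorem for the simple random walk. Dyadic decompositions go back to [15], and Haar coordinates are used in [8, 27]. Our observation is that the interpolation only sees the symmetric part of the Stein kernel. The kernel can therefore be made triangular with respect to the dyadic scales, and Hilbert's inequality then controls all scales together.

Section 1 recalls the processes and the statistic, and Section 2 presents the coupling. The main results are stated in Section 3 and applied to confidence bands in Section 4. Section 5 contains the proofs.

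## 1. Background on fBm, mBm and the Increment Ratio Statistic

We write $\langle s\rangle=1+|s|$. The norm of $L^q(\Omega)$ is $\|\cdot\|_q$, and that of $\ell^q$ is $|\cdot|_q$. For matrices, $\|\cdot\|$ is the operator norm, $\langle A,B\rangle=\sum A_{ij}B_{ij}$, and $\succeq$ is the order of quadratic forms. Positive constants $c,C$ may change from line to line.

### 1.1 The fractional field and its filtered increments

Let $W$ be a Hermitian Gaussian white noise and
$$B(h,t)=\int_{\mathbb R}(1-e^{it\lambda})|\lambda|^{-h-1/2}\,dW(\lambda),\qquad 0<h<1 .$$
Then $B(H,\cdot)$ is a multiple of fBm, and $t\mapsto B(H(t),t)$ is the mBm with Hurst function $H(\cdot)$.

A filter $a=(a_0,\dots,a_L)$ has order $p\ge1$ if $\sum_l a_ll^i$ vanishes for $0\le i<p$ but not for $i=p$. Put $\hat a(\lambda)=\sum_l a_le^{il\lambda}$ and
$$X^h_k=-\sum_l a_lB(h,k+l)=\int e^{ik\lambda}\hat a(\lambda)|\lambda|^{-h-1/2}dW(\lambda),\qquad k\in\mathbb Z .$$
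Then $\operatorname{Cov}(X_j^h,X_k^{h'})=\rho_{(h+h')/2}(j-k)$, where
$$\rho_h(s)=\int e^{is\lambda}|\hat a(\lambda)|^2|\lambda|^{-2h-1}d\lambda=-c(h)\sum_{l,l'}a_la_{l'}|s+l-l'|^{2h}$$
and $c(h)$ is smooth and positive. Taylor's formula gives, locally uniformly in $h$,
$$|\rho_h(s)|\le C\langle s\rangle^{2h-2p},\qquad |\partial_h\rho_h(s)|\le C\langle s\rangle^{2h-2p}\log(2+|s|).\tag{1}$$
The function $\rho_{1/2}$ has finite support. If $p=1$ and $h>1/2$, then $\rho_h(s)\sim c|s|^{2h-2}$.

Let $R^a$ be the covariance matrix of $(\pi^{-1}\sum_l a_l\xi_{k+l})_k$, where the $\xi_k$ are independent standard Gaussian variables. Since $|\lambda|^{-2h-1}\ge\pi^{-3}$ on $[-\pi,\pi]$,
$$(\rho_h(j-k))_{j,k}\succeq R^a\qquad\text{for every }h.\tag{2}$$
Every finite principal submatrix of $R^a$ is positive definite.

### 1.2 The statistic

Let $\psi(x,y)=|x+y|/(|x|+|y|)$, with $\psi(0,0)=1$. This function is even and homogeneous of degree zero. For $x\ne y$ and $u,v\in\mathbb R^2$,
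$$\psi(x,y)=\min\Big(1,\frac{|x+y|}{|x-y|}\Big),\qquad |\psi(v+u)-\psi(v)|\le C\min\Big(1,\frac{|u|}{|v|}\Big).\tag{3}$$
For a process $X$ observed at the times $t_k=k/n$, set $\Delta_aX(t_k)=\sum_l a_lX(t_{k+l})$ and
$$\psi_k=\psi\big(\Delta_aX(t_k),\Delta_aX(t_{k+1})\big),\qquad 0\le k<n-L .$$
The IRS is the average of all the $\psi_k$. Its local version $\mathrm{IRS}^{\gamma}_n(t)$ is their average over $|t_k-t|\le n^{-\gamma}$. Finally,
$$\Lambda_a(h)=\mathbb E\psi(X_0^h,X_1^h),\qquad \Sigma_a^2(h)=\sum_{j\in\mathbb Z}\operatorname{Cov}\big(\psi(X_0^h,X_1^h),\psi(X_j^h,X_{j+1}^h)\big).$$

## 2. Going from a Stein kernel to a Gaussian random walk

A random matrix $\tau$ is a *Stein kernel* of a random vector $F\in\mathbb R^n$ if
$$\mathbb E[F_i\varphi(F)]=\sum_j\mathbb E[\tau_{ij}\partial_j\varphi(F)]\qquad\text{for all }i\text{ and all }\varphi\in C_c^\infty(\mathbb R^n).$$

**Lemma 1 (Transport).** *Let $\tau$ be a Stein kernel of $F$, let $\Gamma$ be a deterministic positive definite matrix, and let $M$ be a random matrix with $M+M^T=\tau+\tau^T-2\Gamma$. Assume that $F,\tau,M$ are square integrable, and let $N\sim\mathcal N(0,\Gamma^{-1})$ be independent of them. Then $F$ can be coupled with $G\sim\mathcal N(0,\Gamma)$ so that*
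$$\|x\cdot(F-G)\|_q\le\|x\cdot MN\|_q\qquad\text{for all }x\in\mathbb R^n,\ q\ge1 .$$

The choice $M=\tau-\Gamma$ corresponds to [16]. For a partial sum of length $k$ it only gives an error of order $\sqrt k$, so we choose $M$ differently.

Let $n=2^J$. For $0\le l\le J$, let $E_l$ be the matrix that averages over the dyadic blocks of length $2^l$, and let $E_l=0$ for $l>J$. For a symmetric matrix $S$, define the dyadic paraproduct
$$\Pi(S)=\tfrac12\sum_{l\ge1}(E_{l-1}-E_l)\,S\,(E_{l-1}+E_l).$$
Then $\Pi(S)+\Pi(S)^T=\sum_{l\ge1}(E_{l-1}SE_{l-1}-E_lSE_l)=S$.

Fix $k\le n$, let $\mathbf 1_k$ be the indicator vector of $\{1,\dots,k\}$, and put
$$x^l=(E_{l-1}-E_l)\mathbf 1_k,\qquad y^l=\tfrac12(E_{l-1}+E_l)N,\qquad A^l=x^l\otimes y^l+y^l\otimes x^l .$$
For every matrix $D$ and every $l_0\ge0$,
$$E_{l_0}\mathbf 1_k\cdot\Pi(D+D^T)N=\Big\langle D,\sum_{l>l_0}A^l\Big\rangle.\tag{4}$$
For an even summable sequence $w\ge0$, write $[A]_w^2=\sum_{i,j}w(i-j)A_{ij}^2$.

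**Lemma 2 (Summation of the scales).** *If $\Gamma\succeq cI$, then for all $q\ge1$,*
$$\Big\|\Big[\sum_{l>l_0}A^l\Big]_w\Big\|_q\le C\sqrt{q+\log k},$$
*where $C$ depends only on $c$ and $|w|_1$.*

## 3. Main results

We begin with a general Gaussian sequence of the form
$$X_k=Y_k+\sum_{l=0}^Lc_l\xi_{k+l},\qquad k\in\mathbb Z.\tag{5}$$
Here $(c_0,\dots,c_L)\ne0$, the $\xi_k$ are independent standard Gaussian variables, and $Y$ is a centered Gaussian sequence independent of $\xi$. We suppose that $|\operatorname{Cov}(Y_j,Y_k)|\le r(j-k)$, where $r$ is even and nonincreasing on $\mathbb N$.

Let $f_k:\mathbb R^d\to[-1,1]$ be Borel functions, and put
$$U_k=f_k(X_k,\dots,X_{k+d-1}),\qquad\sigma_k^2=\sum_{j\in\mathbb Z}\operatorname{Cov}(U_k,U_j).$$
We consider two cases, each with its exponent $\theta$.

- **(S)** The sequence $r$ is summable, and either all the $f_k$ are even or $r(s)=O(|s|^{-3/2})$. Here $\theta=1$.
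- **(L)** All the $f_k$ are even, and $r(s)=O(|s|^{-\alpha})$ with $3/4<\alpha<1$. Here $\theta=\alpha/(2\alpha-1)$.

All couplings are realized on an extension of the probability space.

**Theorem 1 (Gaussian sequences).** *Assume (5), one of (S) and (L), and $\sigma_k^2\ge\sigma_*^2>0$ for all $k$. There are independent standard Gaussian variables $Z_1,Z_2,\dots$ such that, for all $n\ge2$ and $x\ge0$,*
$$\mathbb P\Big(\max_{k\le n}\Big|\sum_{i=1}^k(U_i-\mathbb EU_i-\sigma_iZ_i)\Big|>C(\log n+x)^\theta\Big)\le e^{-x}.\tag{6}$$
*The constant $C$ depends only on $r$, $\theta$, $d$, $(c_l)$ and $\sigma_*$.*

**Remark.** A stationary Gaussian sequence has the form (5) whenever its spectral density dominates $|P(e^{i\lambda})|^2$ for a nonzero real polynomial $P$. The $f_k$ need no regularity, so counts of zero crossings are also allowed.

For fBm, put $S_k=\sum_{i=1}^k\big(\psi(X_i^H,X_{i+1}^H)-\Lambda_a(H)\big)$. By self-similarity, $S_{n-L}/(n-L)$ has the law of the centered IRS.

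**Theorem 2 (Fractional Brownian motion).** *Assume that $p\ge2$, or that $p=1$ and $H<5/8$. Let*
$$\theta=\frac{2-2H}{3-4H}\quad\text{if }p=1\text{ and }H>\tfrac12,\qquad\theta=1\quad\text{otherwise}.$$
*Then $\Sigma_a(H)>0$. For a sequence $Z$ of independent standard Gaussian variables, put*
$$\mathcal E_n(Z)=\max_{k\le n}\big|S_k-\Sigma_a(H)(Z_1+\dots+Z_k)\big| .$$

*i) There is a sequence $Z$ such that $\mathbb P(\mathcal E_n(Z)>C(\log n+x)^\theta)\le e^{-x}$ for all $n\ge2$ and $x\ge0$. In particular, $\mathcal E_n(Z)=O((\log n)^\theta)$ almost surely.*

*ii) There is $c>0$ such that, for every coupling with such a sequence $Z$, almost surely*
$$\liminf_{n\to\infty}\ \mathcal E_n(Z)/(\log n)^\theta\ge c .$$

**Remark.**

1. Taking $x=\log n$ shows that the CLT for the IRS holds at speed $O(n^{-1/2}(\log n)^\theta)$ in Kolmogorov distance. We do not claim that this logarithm is necessary.
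2. For $p=1$ the CLT remains valid when $5/8\le H<3/4$. That range is not treated here.

**Theorem 3 (Multifractional Brownian motion).** *Let $p\ge2$. Let $X$ be an mBm whose Hurst function $H:[0,1]\to[H_-,H_+]\subset(0,1)$ is $\eta$-Hölder, with $H_+<\eta\le1$. Fix*
$$0<\beta<\min\Big\{2(\eta-H_+),\ \frac{\eta}{1+\eta}\Big\}.$$
*For each $n$ there are independent standard Gaussian variables $Z_k$ such that, with probability at least $1-C/n$, every interval $I\subset\{0,\dots,n-L-1\}$ satisfies*
$$\Big|\sum_{k\in I}\Big(\psi_k-\Lambda_a(H(t_k))-\Sigma_a(H(t_k))Z_k\Big)\Big|\le C\big(\log n+n^{-\beta}|I|\big).$$
*The constant $C$ depends only on $a$, $H_\pm$, $\eta$, $\beta$ and the Hölder constant.*

## 4. Simultaneous confidence bands

Theorem 3 reduces the local IRS to a moving average in a Gaussian regression. Put
$$\mathcal I_n=[2n^{-\gamma},1-2n^{-\gamma}],\qquad T=n^\gamma/2,\qquad u_n(x)=\frac{2\log T+\frac12\log\log T-\frac12\log\pi+x}{\sqrt{2\log T}} .$$
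For $t\in\mathcal I_n$, define
$$\mathcal C_n(t)=\Big\{h\in(0,1):\ \sqrt{2n^{1-\gamma}}\,\big|\mathrm{IRS}_n^\gamma(t)-\Lambda_a(h)\big|\le\Sigma_a(h)\,u_n(x)\Big\}.$$

**Corollary.** *Under the assumptions of Theorem 3, let $\max\{1/(1+2\eta),\,1-4(\eta-H_+)\}<\gamma<1$. Then, for every real $x$,*
$$\mathbb P\big(H(t)\in\mathcal C_n(t)\text{ for all }t\in\mathcal I_n\big)\longrightarrow\exp(-2e^{-x}).$$

This gives a test of the kind requested in [6]. Declare that $H>1/2$ throughout $\mathcal I_n$ when every $\mathcal C_n(t)$ is contained in $(1/2,1)$. The probability of a false declaration is asymptotically at most $1-\exp(-2e^{-x})$.

## 5. Proofs of the main results

### 5.1 Tools and proofs of the coupling lemmas

Call two random sequences $(F_i)_{i\ge1}$ and $(G_i)_{i\ge1}$ *$\theta$-close* if they can be coupled so that
$$\Big\|\sum_{i=1}^k(F_i-G_i)\Big\|_q\le C(q+\log k)^\theta\qquad\text{for all }k,q\ge1 .$$
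This relation is transitive, by gluing couplings. To prove it, it suffices to couple the first $2^J$ terms with $C$ independent of $J$, and to take a weak limit. It implies a bound of the form (6), by Markov's inequality with $q=2(\log n+x)$ and a union bound.

We use the following known results.

**Sakhanenko's theorem** ([24]; see [28, Theorem 1]). Let $\chi_1,\dots,\chi_n$ be independent and centered, with $\mathbb E|\chi_i|^3e^{|\chi_i|/t}\le t\,\mathbb E\chi_i^2$ for some $t>0$. They can be coupled with independent centered Gaussian variables of the same variances so that the largest difference $\Delta$ of partial sums satisfies
$$\mathbb Ee^{c\Delta/t}\le1+t^{-1}\Big(\sum_i\mathbb E\chi_i^2\Big)^{1/2},$$
with $c$ absolute. Applying this independently on the ranges $(2^{2^j},2^{2^{j+1}}]$ gives $1$-closeness of infinite sequences, with a constant depending only on $t$. The theorem can be applied conditionally, because optimal couplings for the cost $e^{c\Delta/t}$ can be selected measurably [26, Corollary 5.22].

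**Gaussian inequalities.** For a Lipschitz function $\Phi$ of a standard Gaussian vector [23],
$$\|\Phi-\mathbb E\Phi\|_q\le C\sqrt q\,\big\||\nabla\Phi|\big\|_q.\tag{7}$$
Let $\mathbf Y,\mathbf Y'$ be independent with law $\mathcal N(0,R)$, and put $\mathbf Y^t=t\mathbf Y+\sqrt{1-t^2}\,\mathbf Y'$. For smooth Lipschitz $\Phi,\Psi$, Gaussian interpolation gives
$$\operatorname{Cov}(\Phi(\mathbf Y),\Psi(\mathbf Y))=\int_0^1\mathbb E\big[\nabla\Phi(\mathbf Y^t)^TR\,\nabla\Psi(\mathbf Y)\big]dt.\tag{8}$$

**Bilinear inequalities** [13]. Hilbert's kernel $(1+|i|+|j|)^{-1}$ is bounded on $\ell^2(\mathbb Z)$. For $0<\alpha<1$, the Hardy–Littlewood inequality reads
$$\sum_{i,j}\langle i-j\rangle^{-\alpha}|x_i||x_j|\le C|x|_{2/(2-\alpha)}^2.\tag{9}$$

**Proof of Lemma 1.** Put $F_t=F\cos t+\Gamma N\sin t$ for $0\le t\le\pi/2$. For $\varphi\in C_c^\infty$, the Stein identity and Gaussian integration by parts give
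$$\frac d{dt}\mathbb E\varphi(F_t)=-\sin t\cos t\ \mathbb E\langle\tau-\Gamma,\nabla^2\varphi(F_t)\rangle .$$
The Hessian is symmetric, so we may replace $\tau-\Gamma$ by $M$. Since $\operatorname{Cov}(N,\Gamma N)=I$, another integration by parts turns the right side into
$$-\cos t\ \mathbb E[\nabla\varphi(F_t)\cdot MN].$$
Thus the laws $\mu_t$ of $F_t$ form a weakly continuous solution of $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$, where
$$v_t(z)=-\cos t\ \mathbb E[MN\mid F_t=z],\qquad \iint|v_t|^2d\mu_t\,dt<\infty .$$
For such a solution, the superposition principle [2, Theorem 8.2.1] provides a random absolutely continuous curve $z_t$ with $z_t\sim\mu_t$ for all $t$ and $\dot z_t=v_t(z_t)$ for almost all $t$. Its endpoints couple $F$ and $G$. By the inequalities of Minkowski and Jensen,
$$\|x\cdot(z_0-z_{\pi/2})\|_q\le\int_0^{\pi/2}\cos t\,\|x\cdot MN\|_q\,dt=\|x\cdot MN\|_q.\qquad\blacksquare$$

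**Proof of Lemma 2.** By construction,
$$|x_i^l|\le\min(1,k2^{1-l})\,1_{\{|i-k|<2^l\}},\qquad 0\le\tfrac12(E_{l-1}+E_l)_{jj'}\le2^{1-l}\,1_{\{|j-j'|<2^l\}}.\tag{10}$$
It is enough to treat $A=\sum_{l>l_0}x^l\otimes y^l$. Fix $s\in\mathbb Z$ and write $A_{i,i+s}=\sum_j\mathcal K^s_{ij}N_j$. Summing (10) over $l$ gives
$$|\mathcal K^s_{ij}|\le C\min\big(\langle m\rangle^{-1},k\langle m\rangle^{-2}\big),\qquad m=\max(|i-k|,|i+s-j|).$$
In the variables $i'=i-k$ and $j'=j-s-k$, we have $m\ge(|i'|+|j'|)/3$. Hilbert's inequality therefore gives $\|\mathcal K^s\|\le C$. Also
$$\sum_{i,j}|\mathcal K_{ij}^s|^2\le C\sum_{m\ge1}m^{-1}\min(1,k^2/m^2)\le C\log(2k).$$
Now $[A]_w^2=\sum_sw(s)|\mathcal K^sN|_2^2$. Hence $[A]_w$ is a $C$-Lipschitz function of $N$, with second moment at most $C\log(2k)$. Apply (7). $\blacksquare$

The next lemma will remove the nonsmooth part of the summands.

**Lemma 3.** *Let $\xi^{(1)},\xi^{(2)},\dots$ be independent random vectors. Let $m_j$ be a function of $(\xi^{(j)},\xi^{(j+1)})$ with $|m_j|\le C_0$ and $\mathbb E[m_j\mid\xi^{(j)}]=0$. Put $v_j=\mathbb Em_j^2$. Then $(m_j)$ is $1$-close to $(\sqrt{v_j}\,\zeta_j)$, where the $\zeta_j$ are independent standard Gaussian variables. The constant depends only on $C_0$.*

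**Proof.** Let $\mathcal G=\sigma(\xi^{(3j+1)}:j\ge0)$ and $\Theta_j=m_{3j-2}+m_{3j-1}+m_{3j}$. The three variables
$$\mu_j=\mathbb E[m_{3j}\mid\mathcal G],\qquad s_j^2=\mathbb E[m_{3j+1}^2\mid\mathcal G],\qquad \tilde s_j^2=\operatorname{Var}(m_{3j-1}+m_{3j}\mid\mathcal G)$$
are bounded functions of $\xi^{(3j+1)}$ alone.

Given $\mathcal G$, the variable $m_{3j-2}$ is centered, orthogonal to $m_{3j-1}$, and independent of $m_{3j}$. So the $\Theta_j$ are bounded and conditionally independent, with means $\mu_j$ and variances $s_{j-1}^2+\tilde s_j^2$. By Sakhanenko's theorem applied given $\mathcal G$, the sequence $(\Theta_j)$ is $1$-close to $(\mu_j+s_{j-1}\zeta'_{j-1}+\tilde s_j\zeta_j'')$, where $\zeta',\zeta''$ are new independent standard Gaussian sequences.

Up to two sub-Gaussian boundary terms, this last sequence has the same partial sums as
$$\Theta_j'=\mu_j+s_j\zeta_j'+\tilde s_j\zeta_j''.$$
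The $\Theta'_j$ are independent and centered, with variances $v_{3j-1}+v_{3j}+v_{3j+1}$. Given $\mathcal G$, they are Gaussian with bounded parameters, so $\mathbb E|\Theta_j'|^3e^{|\Theta_j'|}\le C\,\mathbb E|\Theta_j'|^2$. A second application of Sakhanenko's theorem makes them $1$-close to the sums $\sum_{i=3j-1}^{3j+1}\sqrt{v_i}\zeta_i$. Incomplete triples contribute $O(\sqrt q)$ in $L^q$. $\blacksquare$

### 5.2 Proof of Theorem 1

**Step 1: smoothing.** Put $b=d+L$, and call $\{(j-1)b+1,\dots,jb\}$ block $j$. Let $\xi^{(j)}$ list the $\xi_k$ of block $j$. Let $\mathbf Y_j\in\mathbb R^{3b}$ list the $Y_k$ of blocks $j,j+1,j+2$, and put $R_{ij}=\operatorname{Cov}(\mathbf Y_i,\mathbf Y_j)$.

We replace $r(s)$ by $Cr((|s|-3b)_+)+1_{\{|s|\le3b\}}$. This preserves (S) and (L), and now $\|R_{ij}\|\le r(i-j)$ and $r(0)\ge1$.

Let $T_j$ be the sum of the $U_k$ over block $j$. Given $Y$, it is a function of $(\xi^{(j)},\xi^{(j+1)})$. Define
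$$g_j=\mathbb E[T_j\mid Y]-\mathbb ET_j,\qquad e_j=\mathbb E[T_j\mid Y,\xi^{(j)}]-\mathbb E[T_j\mid Y],$$
$$m_j=T_j-\mathbb E[T_j\mid Y,\xi^{(j)}]+e_{j+1},\qquad v_j=\mathbb E[m_j^2\mid Y].$$
These variables are bounded, and
$$T_j-\mathbb ET_j=g_j+m_j+e_j-e_{j+1}.\tag{11}$$

We claim that $g_j$ and $v_j$ are smooth functions of $\mathbf Y_j$, with derivatives of each order bounded uniformly in $j$. On a finite window, the map $\xi\mapsto(\sum_lc_l\xi_{k+l})_k$ is onto, so it has a linear right inverse $\mathcal T$. Given $\mathbf Y_j=y$, both $T_j$ and $T_{j+1}$ are then fixed bounded functions of $\xi+\mathcal Ty$. Writing the conditional expectations with independent copies $\xi',\xi''$, we see that $g_j(y)$ and $v_j(y)$ have the form
$$\mathbb E\,\Phi(\xi+\mathcal Ty,\xi'+\mathcal Ty,\xi''+\mathcal Ty)$$
with $\Phi$ bounded. Differentiating the Gaussian density proves the claim. The same argument applies to $\mathbb E[U_k\mid Y]$. All these functions are even when the $f_k$ are even.

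For $|j-k|\ge b$, the variables $U_j$ and $U_k$ are independent given $Y$. Hence (8) gives
$$|\operatorname{Cov}(U_j,U_k)|\le Cr(j-k),\qquad\text{and}\qquad |\operatorname{Cov}(U_j,U_k)|\le Cr(j-k)^2\ \text{ for even }f_j,f_k.\tag{12}$$
For the second bound, the gradients in (8) are odd, hence centered, and we apply (8) to them once more. The same bounds hold for $\operatorname{Cov}(g_j,g_k)$. They use only the representation (5).

A summable monotone sequence is $O(\langle s\rangle^{-1})$. So under either (S) or (L), these covariances are $O(\langle j-k\rangle^{-3/2})$.

**Step 2: reduction to smooth summands.** Apply Lemma 3 conditionally on $Y$. By (11), the sequence $(T_j-\mathbb ET_j)$ is $1$-close to
$$F_j=g_j(\mathbf Y_j)+\sqrt{v_j(\mathbf Y_j)}\,\zeta_j,$$
where $\zeta$ is independent of $Y$. Let $\Gamma$ be diagonal, with $\Gamma_{jj}$ the sum of the $\sigma_k^2$ over block $j$. Then $cI\preceq\Gamma\preceq CI$.

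It remains to show that $F$ is $\theta$-close to $G\sim\mathcal N(0,\Gamma)$. Indeed, $G_j$ can be realized as the sum of the $\sigma_kZ_k$ over block $j$, and an incomplete block costs $O(\sqrt q)$ in $L^q$.

**Step 3: the kernel and the matrix $M$.** Let $K$ be the covariance matrix of $(F_j)_{j\in\mathbb Z}$. It is also that of $(g_j+m_j)$. Put $\bar e_j=\sum_i\operatorname{Cov}(e_j,T_i)$. This sum has at most two nonzero terms, so it is bounded. By (11),
$$\sum_iK_{ij}=\Gamma_{jj}+\bar e_{j+1}-\bar e_j .$$
Let $K'$ be the antisymmetric tridiagonal matrix with $K'_{j-1,j}=\bar e_j$. Then $M^0=K-\Gamma+K'$ has zero column sums, and $|M^0_{ij}|\le C\langle i-j\rangle^{-3/2}$. Consequently
$$\Big|\sum_{i=1}^kM^0_{ij}\Big|\le\begin{cases}C\big(j^{-1/2}+(k+1-j)^{-1/2}\big),&1\le j\le k,\\ C\min\big((j-k)^{-1/2},\,k(j-k)^{-3/2}\big),&j>k.\end{cases}$$
From now on, restrict all indices to $\{1,\dots,n\}$ with $n=2^J$. Summing the squares of these bounds, we obtain for $N\sim\mathcal N(0,\Gamma^{-1})$
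$$\|\mathbf 1_k\cdot M^0N\|_q\le C\sqrt{q\log(2k)}.\tag{13}$$
The decay of the entries also gives $\|M^0\|\le C$.

Define the following functions of $\mathbf Y_j$:
$$\phi_j=\int_0^1\mathbb E[\nabla g_j(\mathbf Y_j^t)\mid\mathbf Y]\,dt,\qquad\chi_j=\nabla g_j,\qquad\omega_j=\frac{\nabla v_j}{2\sqrt{v_j}}1_{\{v_j>0\}} .$$
The first two are bounded with bounded derivatives, and they are odd when the $f_k$ are even. The third is bounded, since $|\nabla v|^2\le2v\sup\|\nabla^2v\|$ for a nonnegative function $v$.

By (8) and integration by parts in $\zeta_i$, a Stein kernel of $F$ is
$$\tau_{ij}=1_{\{i=j\}}v_i+\phi_i^TR_{ij}(\chi_j+\zeta_j\omega_j),\qquad\text{and}\qquad\mathbb E\tau=K .$$
To justify the differentiation, replace $v_j$ by $v_j+\varepsilon$ and let $\varepsilon\to0$. This is the usual kernel of a Gaussian functional [21].

Put $D=\tau-K$. We couple $F$ and $G$ by Lemma 1, with
$$M=\Pi(D+D^T)+M^0 .$$
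For a deterministic symmetric matrix $A$, we have
$$\langle D,A\rangle=Q-\mathbb EQ+\sum_i\zeta_i\,\omega_i\cdot u_i,\tag{14}$$
where
$$Q=\sum_iA_{ii}v_i+\sum_{i,j}A_{ij}\phi_i^TR_{ij}\chi_j,\qquad u_i=\sum_jA_{ij}R_{ij}\phi_j .$$
We write $\mathbf Y=(\mathbf Y_j)_{j\le n}=R^{1/2}\mathbf Z$, with $\mathbf Z$ standard Gaussian.

**Step 4: case (S).** Here $\|R\|\le C$, and
$$|\nabla_{\mathbf Y_i}Q|+|u_i|\le C\sum_jr(i-j)|A_{ij}| .$$
By Cauchy–Schwarz, the sum over $i$ of the squares of the right side is at most $C[A]_r^2$. Apply (7) to $Q$, and condition on $\mathbf Y$ in the last term of (14). This gives $\|\langle D,A\rangle\|_q\le C\sqrt q\,[A]_r$.

Now condition on $N$ and use (4) with $l_0=0$. Lemma 2 and (13) yield
$$\|\mathbf 1_k\cdot(F-G)\|_q\le\|\mathbf 1_k\cdot MN\|_q\le C\sqrt{q(q+\log k)} .$$
This proves the theorem in case (S).

**Step 5: case (L).** We may take $r(s)=C\langle s\rangle^{-\alpha}$. Put $\kappa=1/(1-\alpha)>4$. It suffices to consider $q\ge\kappa$. Choose $\ell_0=2^{l_0}$ with
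$$q^{1/(2\alpha-1)}\le\ell_0<2q^{1/(2\alpha-1)} .$$
The coupling does not depend on this choice. The three quantities
$$\sqrt{q\ell_0},\qquad q\ell_0^{1-\alpha},\qquad q^{3/2}\ell_0^{3/2-2\alpha}\tag{15}$$
are all of order $q^\theta$.

*(a) A second order inequality.* Let $\Phi$ be an even smooth function of $\mathbf Y$, with bounded derivatives and Hessian $\mathcal H$. As in [1], apply (7) first to $\Phi$ and then to $|\nabla_{\mathbf Z}\Phi|$. Since $\nabla_{\mathbf Z}\Phi$ is centered, Poincaré's inequality gives $\mathbb E|\nabla_{\mathbf Z}\Phi|^2\le\mathbb E\operatorname{tr}(R\mathcal HR\mathcal H)$. By (9) and duality, $|R^{1/2}e|_{2/\alpha}\le C|e|_2$. Hence
$$\|\Phi-\mathbb E\Phi\|_q\le C\sqrt{q\,\mathbb E\operatorname{tr}(R\mathcal HR\mathcal H)}+Cq\Big\|\sup_{|h|_{2/\alpha}\le1}|h^T\mathcal Hh|\Big\|_q.\tag{16}$$
For $h$ in this supremum, Hölder's inequality gives $\sum_i|z_i||h_i|^2\le|z|_\kappa$ for every sequence $z$.

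*(b) Scales below $\ell_0$.* The vector $x^\flat=\mathbf 1_k-E_{l_0}\mathbf 1_k$ is bounded by $1$ and has at most $\ell_0$ nonzero entries. For $\Phi=\sum x_i^\flat g_i$, the trace in (16) is at most $C\ell_0$, because $r\in\ell^2$. The supremum is at most $C\ell_0^{1-\alpha}$.

The variables $\sum x_i^\flat\sqrt{v_i}\zeta_i$, $x^\flat\cdot G$ and $x^\flat\cdot M^0N$ are Gaussian or conditionally Gaussian, with variances at most $C\ell_0$. By (15),
$$\|x^\flat\cdot F\|_q+\|x^\flat\cdot G\|_q+\|x^\flat\cdot M^0N\|_q\le Cq^\theta.\tag{17}$$

*(c) Concentration of the kernel.* Let $w=r\cdot(r*r*r)$. Since $r\in\ell^{4/3}$, Young's inequality gives $|w|_1=|r*r|_2^2<\infty$. For symmetric $A$, put
$$u_i'=\sum_jA_{ij}R_{ij}\chi_j,\qquad z_i=|u_i|+|u_i'|,\qquad \Upsilon_0(A)=\sup_{|h|_{2/\alpha}\le1}\sum_{i,j}r(i-j)|A_{ij}||h_i||h_j| .$$
The random quantity $\Upsilon(A)=|z|_\kappa+\Upsilon_0(A)$ is subadditive in $A$. We claim that
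$$\|\langle D,A\rangle\|_q\le C\sqrt q\,[A]_w+Cq\|\Upsilon(A)\|_q.\tag{18}$$

The $\phi_j$ and $\chi_j$ are centered. By (8) and $2|A_{ij}A_{ij'}|\le A_{ij}^2+A_{ij'}^2$,
$$\mathbb E|z|_2^2\le C\sum_{i,j,j'}|A_{ij}A_{ij'}|\,r(i-j)r(j-j')r(j'-i)\le C[A]_w^2 .$$
Here we used $r*r\le r*r*r$, which follows from $r(0)\ge1$.

The function $Q$ is even. Its Hessian $\mathcal H$ is the sum of two symmetric matrices. The first has blocks of norm at most $Cr(i-j)|A_{ij}|$. The second is block diagonal, with blocks of norm at most $Cz_i$. Therefore the supremum in (16) is at most $C\Upsilon(A)$, and
$$\begin{aligned}\operatorname{tr}(R\mathcal HR\mathcal H)&\le C\sum_{i,j,i',j'}|A_{ij}A_{i'j'}|\,r(i-j)r(j-j')r(j'-i')r(i'-i)+C\sum_{i,j}r(i-j)^2z_iz_j\\&\le C[A]_w^2+C|z|_2^2 .\end{aligned}$$
So $Q-\mathbb EQ$ satisfies the bound in (18).

The last term of (14) has $L^q$ norm at most $C\sqrt q\,\||u|_2\|_q$. As a function of $\mathbf Z$, the norm $|u|_2$ has Lipschitz constant at most
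$$C\sup_{|h|_{2/\alpha}\le1,\ |e|_2\le1}\ \sum_{i,j}r(i-j)|A_{ij}||e_i||h_j|\le C\Upsilon_0(A),$$
since $|e|_{2/\alpha}\le|e|_2$. Its mean is at most $C[A]_w$. Now (7) completes the proof of (18).

*(d) Scales above $\ell_0$.* Let $\ell=2^l>\ell_0$, so that $q\le\ell^\alpha$. We show that
$$\|\Upsilon(A^l)\|_q\le C\sqrt q\,\ell^{3/2-2\alpha},\tag{19}$$
where the norm is taken over both $\mathbf Y$ and $N$.

Write $x=x^l$ and $y=y^l$. Put $I=\{i:|i-k|<\ell\}$, $\pi_j=1+|j-k|/\ell$ and $y_*=\sqrt{q/\ell}$. By (10), $|x|\le1_I$ and $\|y_j\|_q\le Cy_*$. Since $\alpha+1/4>1$, direct summation gives
$$\sum_{i\in I}r(i-j)\le C\ell^{1-\alpha}\pi_j^{-\alpha},\qquad\max_{i\in I}\sum_jr(i-j)\pi_j^{-1/4}\le C\ell^{1-\alpha}.\tag{20}$$
The inequality $2|h_i||h_j|\le\pi_j^{-1/4}|h_i|^2+\pi_j^{1/4}|h_j|^2$ shows that $\Upsilon_0(A^l)\le|z'|_\kappa$, where
$$z_i'=1_I(i)\sum_jr(i-j)|y_j|\pi_j^{-1/4}+|y_i|\pi_i^{1/4}\sum_{j\in I}r(i-j).$$
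By (20), $\|z_i'\|_q\le Cy_*\ell^{1-\alpha}\pi_i^{-1/2}$.

Next,
$$u_i=y_i\sum_jx_jR_{ij}\phi_j+x_i\sum_{|j-i|\le\ell}y_jR_{ij}\phi_j+x_i\sum_{|j-i|>\ell}y_jR_{ij}\phi_j .$$
The first two terms satisfy the same bound as $z_i'$, because the $\phi_j$ are bounded. Given $N$, the last sum is a centered function of $\mathbf Z$, whose squared Lipschitz constant is at most
$$C\sum_{|j-i|>\ell,\ |j'-i|>\ell}r(i-j)|y_j|\,r(j-j')\,|y_{j'}|r(i-j').$$
By Minkowski's inequality and (9), this quantity has $L^{q/2}$ norm at most $Cy_*^2\ell^{2-3\alpha}$. By (7), the last sum thus has $L^q$ norm at most
$$C\sqrt q\,y_*\ell^{1-3\alpha/2}\le Cy_*\ell^{1-\alpha}.$$
It only contributes for $i\in I$, where $\pi_i\le2$. The same estimates apply to $u_i'$.

We have shown that $\|z_i\|_q+\|z_i'\|_q\le Cy_*\ell^{1-\alpha}\pi_i^{-1/2}$. As $q\ge\kappa>2$, Minkowski's inequality gives
$$\|\Upsilon(A^l)\|_q\le Cy_*\ell^{1-\alpha}|\pi^{-1/2}|_\kappa\le Cy_*\ell^{2-2\alpha},$$
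which is (19).

*(e) Conclusion.* Apply (18), given $N$, to $A=\sum_{l>l_0}A^l$. The bounds (19) form a convergent geometric series, because $\alpha>3/4$. So (4), Lemma 2 and (15) give
$$\|E_{l_0}\mathbf 1_k\cdot\Pi(D+D^T)N\|_q\le C\sqrt{q(q+\log k)}+Cq^\theta .$$
By (13) and (17), the same bound holds for $E_{l_0}\mathbf 1_k\cdot M^0N$. By Lemma 1, it therefore holds for $E_{l_0}\mathbf 1_k\cdot(F-G)$. Adding $x^\flat\cdot(F-G)$ and using (17), we get $\|\mathbf 1_k\cdot(F-G)\|_q\le C(q+\log k)^\theta$. $\blacksquare$

### 5.3 Proof for fBm (Theorem 2)

Write $X=X^H$ and $U_k=\psi(X_k,X_{k+1})$. By (2), $X$ has the form (5) with $c_l=a_l/\pi$. By Section 1.1, (S) holds if $p\ge2$ or $H\le1/2$. Otherwise (L) holds with $\alpha=2-2H$. Part i) thus follows from Theorem 1 once we know that $\Sigma_a(H)>0$.

**Positivity of the variance.** Put $b=L+2$. Let $\mathcal G$ be generated by $Y$ and the $\xi_j$ with $j\notin b\mathbb Z$. Each $U_k$ involves at most one of the other $\xi_j$.

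Extend $a$ by zero. Let $\mathcal J$ be the finite nonempty set of those $k$ with $(a_{-k},a_{-k-1})\ne(0,0)$, and put $V=\sum_{k\in\mathcal J}U_k$. These are the terms that involve $\xi_0$. By conditional independence and stationarity,
$$\Sigma_a^2(H)\ge b^{-1}\,\mathbb E\operatorname{Var}(V\mid\mathcal G).$$
Suppose that the right side is zero. Then $V$ almost surely does not depend on $\xi_0$. Letting $\xi_0\to\infty$ shows that $V$ is almost surely the constant $\sum_{k\in\mathcal J}\psi(a_{-k},a_{-k-1})$.

However, $V=|\mathcal J|$ when the relevant $X_k$ are positive, and $V<|\mathcal J|$ when their signs alternate. Both events have positive probability by (2). This is a contradiction.

**Lower bound when $\theta=1$.** We use the classical Erdős–Rényi argument [12]. Let $\ell=\lfloor\varepsilon\log n\rfloor$. Almost surely, for all large $n$, the sum of the $Z_i$ over one of $\lfloor n/\ell\rfloor$ disjoint windows of length $\ell$ exceeds $\sqrt{\ell\log n}$. The increment of $S$ over that window is at most $\ell$. Hence
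$$2\mathcal E_n(Z)\ge\Sigma_a(H)\sqrt{\ell\log n}-\ell .$$
For a small fixed $\varepsilon$, the right side is at least $c\log n$.

**Lower bound when $p=1$ and $1/2<H<5/8$.** Fix a small $\varepsilon>0$ and put
$$t^2=\tfrac14\log n,\qquad\ell=\lfloor\varepsilon(\log n)^{1/(2\alpha-1)}\rfloor .$$
Since $1<\theta<3/2$, we have $t^2\ell^{-\alpha}\to0$ and $\ell^\alpha/t^4\to0$.

The function $\Psi(u,u')=\mathbb E\psi(X_0+u,X_1+u')$ is smooth and even. The variables $\Xi=X_0+X_1$ and $X_0-X_1$ are independent. So (3) gives $\Psi(u,u)=\mathbb E\varphi(|\Xi+2u|)$ for a bounded, strictly increasing function $\varphi$. The second derivative of this expression at $u=0$ is a positive multiple of $\operatorname{Cov}(\varphi(|\Xi|),\Xi^2)$. Thus the Hessian of $\Psi$ at the origin is strictly positive in the direction $(1,1)$.

Let $\chi$ be $X_1+\dots+X_{\ell+1}$ divided by its standard deviation, and put $h_i=\operatorname{Cov}(\chi,X_i)$. Since $\rho_H(s)\sim c|s|^{-\alpha}$, for large $\ell$ and uniformly in $1\le i\le\ell+1$,
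$$h_i\asymp\ell^{-\alpha/2},\qquad|h_{i+1}-h_i|\le C\ell^{\alpha/2-1}=o(\ell^{-\alpha/2}).$$
Under the probability $e^{t\chi-t^2/2}\,\mathbb P$, the sequence $X$ is shifted by $th$. By Taylor's formula for $\Psi$, the mean of $S_\ell$ under this probability is at least $2c_1t^2\ell^{1-\alpha}$ for large $n$, with $c_1>0$ independent of $\varepsilon$. Its variance is at most $C\ell^{2-\alpha}$, by the first bound in (12) applied to the shifted functions.

Since $\ell^\alpha/t^4\to0$, the event $\mathcal A=\{S_\ell\ge c_1t^2\ell^{1-\alpha}\}$ has shifted probability at least $1/2$ for large $n$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal A)\ge\tfrac14e^{-t^2}=\tfrac14n^{-1/4}.$$

Take $\lfloor\sqrt n\rfloor$ translates of $\mathcal A$, spaced by $\lfloor\sqrt n\rfloor$. Each depends on $O(\ell)$ consecutive unit increments of fBm, whose spectral density is bounded below because $H>1/2$. The maximal correlation between two jointly Gaussian vectors is attained by linear functions [14]. So the indicators of two different translates have correlation at most $C\ell n^{-\alpha/2}$. By Chebyshev's inequality, the probability that no translate occurs is at most
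$$C\big(n^{-1/2}+\ell n^{-\alpha/2}\big)/\mathbb P(\mathcal A)\le C\ell n^{-1/8}.$$
Moreover, with probability at least $1-2/n$, all sums of $\ell$ consecutive $Z_i$ in $[1,n]$ are bounded by $2\sqrt{\ell\log n}$. Outside these two exceptional events,
$$2\mathcal E_n(Z)\ge c_1t^2\ell^{1-\alpha}-2\Sigma_a(H)\sqrt{\ell\log n}\ge\big(c\,\varepsilon^{1-\alpha}-C\varepsilon^{1/2}\big)(\log n)^\theta .$$
The bracket is positive for small $\varepsilon$, since $1-\alpha<1/2$. Apply the Borel–Cantelli lemma along $n=2^j$, and use the fact that $\mathcal E_n(Z)$ is nondecreasing. $\blacksquare$

### 5.4 Proof for mBm (Theorem 3 and the Corollary)

We use the freezing idea of [6]. The following lemma controls the freezing error on all windows. A perturbation that is independent of the main term only acts at second order.

**Lemma 4.** *Let $V_1,\dots,V_n\in\mathbb R^2$ be centered and jointly Gaussian. Suppose that $\operatorname{Cov}(V_k)\succeq cI$ and that the joint covariance matrix has norm at most $C$. Let $(\mu_k)$ be independent of $(V_k)$, and let $(\nu_k)$ be arbitrary. Let $0<\delta\le1/2$, and suppose that $\max_k(|\mu_k|^2+|\nu_k|)\le\delta$ with probability $1-O(1/n)$. Then, with probability $1-O(1/n)$, every interval $I$ satisfies*
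$$\Big|\sum_{k\in I}\big(\psi(V_k+\mu_k+\nu_k)-\psi(V_k)\big)\Big|\le C\big(\log n+|I|\,\delta\log(1/\delta)\big).$$

**Proof.** Condition on a value of $\mu$ with $\max|\mu_k|^2\le\delta$. When $|\nu_k|\le\delta$, (3) shows that the $k$-th summand lies between the two variables
$$T_k^\pm=\psi(V_k+\mu_k)-\psi(V_k)\pm C\min\big(1,\delta/|V_k+\mu_k|\big).$$
These are bounded functions of $V_k$. The map $\mu\mapsto\mathbb E\psi(V_k+\mu)$ is even with bounded Hessian, and $V_k$ has a bounded density in the plane. Together with (3), this gives
$$|\mathbb ET_k^\pm|\le C\delta,\qquad\mathbb E(T_k^\pm)^2\le C\delta\log(1/\delta).$$
We now use the inequality of Chen, Dafnis and Paouris [11, Theorem 1(i)]. If the joint covariance is at most $P$ times its block diagonal part, then $\mathbb E\prod\varphi_k(V_k)\le\prod\|\varphi_k(V_k)\|_P$ for nonnegative Borel functions $\varphi_k$. Here $P$ is a constant, so
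$$\mathbb E\exp\Big(\pm\sum_{k\in I}T_k^\pm\Big)\le\exp\big(C|I|\,\delta\log(1/\delta)\big).$$
Markov's inequality and a union bound over at most $n^2$ intervals finish the proof. $\blacksquare$

**Proof of Theorem 3.** We may assume that $n$ is large. Put $H_k=H(t_k)$, extended by constants to all $k\in\mathbb Z$. After rescaling the frequency by $n$ and renaming the white noise,
$$\tilde X_k:=-n^{H_k}\Delta_aX(t_k)=X_k^{H_k}+\mathcal R_k,$$
where
$$\mathcal R_k=\int\sum_la_l\big(e^{i(k+l)\lambda}-1\big)\big(|n\lambda|^{H_k-H_{k+l}}-1\big)|\lambda|^{-H_k-1/2}\,dW(\lambda).$$
By homogeneity and evenness, $\psi_k=\psi(\tilde X_k,n^{H_k-H_{k+1}}\tilde X_{k+1})$.

*The frozen sequence.* Let $P_{jk}=\rho_{(H_j+H_k)/2}(j-k)-R^a_{jk}$. By (1), for $h\in[H_-,H_+]$, both $\rho_h(s)$ and $\partial_h\rho_h(s)$ are $O(\langle s\rangle^{H_+-3})$.

Cut $\mathbb Z$ into intervals of length $\ell$, and freeze $H$ on each of them. By (2) and a bound on row sums, the block diagonal part of $P$ is $\succeq-C(\ell/n)^\eta I$. Averaging over the $\ell$ translates of the partition gives the same bound for the matrix with entries $P_{jk}(1-|j-k|/\ell)_+$. This matrix differs from $P$ by at most $C/\ell$ in norm. With $\ell\asymp n^{\eta/(1+\eta)}$, we obtain
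$$P+\varepsilon_n^2I\succeq0,\qquad\varepsilon_n^2=Cn^{-\eta/(1+\eta)} .$$
Let $\xi'$ be a new standard Gaussian white noise, and set
$$\bar X_k=X_k^{H_k}+\varepsilon_n\xi_k',\qquad U_k=\psi(\bar X_k,\bar X_{k+1}).$$
Then $\bar X$ has the form (5), with $c_l=a_l/\pi$ and $r(s)=C\langle s\rangle^{-2}$, uniformly in $n$.

*Its means and variances.* Compare $\bar X$ and $X^{H_k}$ on the index set $\{k,k+1,j,j+1\}$. Both covariance matrices dominate a principal submatrix of $R^a$. These submatrices take finitely many values, so the two matrices are uniformly nondegenerate. They differ by at most
$$C\big(\varepsilon_n^2+(\langle j-k\rangle/n)^\eta\big)\le C\varepsilon_n^2\langle j-k\rangle .$$
The total variation distance between the two laws therefore satisfies the same bound. With (12), this gives
$$|\mathbb EU_k-\Lambda_a(H_k)|\le C\varepsilon_n^2,\qquad|\sigma_k^2-\Sigma_a^2(H_k)|\le C\sum_s\min\big(\varepsilon_n^2\langle s\rangle,\langle s\rangle^{-4}\big)\le C\varepsilon_n .$$
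The same comparison for $X^h$ and $X^{h'}$ shows that $\Lambda_a$ is Lipschitz and $\Sigma_a^2$ is $\frac12$-Hölder on $[H_-,H_+]$. Since $\Sigma_a$ is positive by Theorem 2, it is bounded below there. Hence $\sigma_k\ge c$ and $|\sigma_k-\Sigma_a(H_k)|\le C\varepsilon_n$.

Apply Theorem 1 in case (S), with $x=\log n$. With probability $1-O(1/n)$, we also have, for every interval $I$,
$$\Big|\sum_{k\in I}(\sigma_k-\Sigma_a(H_k))Z_k\Big|\le C\varepsilon_n\sqrt{|I|\log n}\le C\big(\log n+\varepsilon_n^2|I|\big).$$
This proves the theorem with $U_k$ in place of $\psi_k$.

*The freezing error.* Split each stochastic integral into a low part, over $|\lambda|\le n^{-\eta/2}$, and the remaining high part. The low parts are independent of the high parts.

Since $p\ge2$, the low part of $X_k^{H_k}$ has variance $O(n^{-\eta})$. For any small fixed $\epsilon>0$,
$$\big||n\lambda|^{H_k-H_{k+l}}-1\big|\le Cn^{-\eta}\big(|n\lambda|^\epsilon+|n\lambda|^{-\epsilon}\big),\qquad|e^{i(k+l)\lambda}-1|\le\min(2,n|\lambda|).$$
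By integration, $\mathcal R_k$ has variance $O(n^{-2(\eta-H_+)})$. Its high part has standard deviation $O(n^{-\eta(1-H_+/2)+\epsilon})$. Note that $\eta(1-H_+/2)>\eta/(1+\eta)$, because $H_+<\eta\le1$.

Let $V_k$ be the high part of $(X_k^{H_k},X_{k+1}^{H_{k+1}})$. Its covariance is within $o(1)$ of that of $(X_0^{H_k},X_1^{H_k})$, so it is bounded below. The joint covariance is dominated by that of the full pairs, whose norm is bounded by (1).

Take $\delta=n^{-\beta'}$, with $\beta<\beta'<\min\{2(\eta-H_+),\eta/(1+\eta)\}$. We apply Lemma 4 twice.

- To compare $\psi_k$ with $\psi(V_k)$, let $\mu_k$ be the low part of $(\tilde X_k,\tilde X_{k+1})$. Let $\nu_k$ be the high part of $(\mathcal R_k,\mathcal R_{k+1})$ plus $(0,(n^{H_k-H_{k+1}}-1)\tilde X_{k+1})$. Here $n^{H_k-H_{k+1}}-1=O(n^{-\eta}\log n)$.
- To compare $U_k$ with $\psi(V_k)$, let $\mu_k=(\bar X_k,\bar X_{k+1})-V_k$ and $\nu_k=0$.

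In both cases, the variance bounds above and Gaussian tails give the size hypothesis of the lemma. So, with probability $1-O(1/n)$, every interval $I$ satisfies
$$\Big|\sum_{k\in I}(\psi_k-U_k)\Big|\le C(\log n+n^{-\beta}|I|).\qquad\blacksquare$$

**Proof of the Corollary.** Put $v=2n^{1-\gamma}$. Each window contains $v+O(1)$ indices. The conditions on $\gamma$ allow us to choose $\beta>(1-\gamma)/2$ in Theorem 3, and they give $\gamma\eta>(1-\gamma)/2$.

We use Theorem 3, the regularity of $\Lambda_a$ and $\Sigma_a$, and a Gaussian union bound over the $O(n)$ windows. Uniformly in $t\in\mathcal I_n$,
$$\frac{\sqrt v\,\big(\mathrm{IRS}_n^\gamma(t)-\Lambda_a(H(t))\big)}{\Sigma_a(H(t))}=\frac1{\sqrt v}\sum_{|t_k-t|\le n^{-\gamma}}Z_k+O_{\mathbb P}\Big(\frac{\log n}{\sqrt v}+\sqrt v\,(n^{-\beta}+n^{-\gamma\eta})+n^{-\gamma\eta/2}\sqrt{\log n}\Big).$$
The remainder is $O_{\mathbb P}(n^{-\epsilon})$ for some $\epsilon>0$.

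Realize the $Z_k/\sqrt v$ as increments of a Brownian motion $\mathcal B$ over steps of length $1/v$. By the Brownian modulus of continuity, the supremum over $t\in\mathcal I_n$ of the absolute value of the left side equals
$$\sup_{0\le s\le T-2}|\mathcal B(s+1)-\mathcal B(s)|+O_{\mathbb P}(n^{-\epsilon}),$$
after a shift of the time origin. The process $\mathcal B(s+1)-\mathcal B(s)$ is stationary, with covariance $(1-|s|)_+$. By the classical extreme value theorem for this process [7, Appendix], the probability that its absolute supremum over $[0,T-2]$ is at most $u_n(x)$ tends to $\exp(-2e^{-x})$. An error $o_{\mathbb P}((\log n)^{-1/2})$ does not change this limit. $\blacksquare$

## References

[1] R. Adamczak, P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields* 162 (2015).

[2] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

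[3] J.-M. Bardet, D. Surgailis. Measuring the roughness of random paths by increment ratios. *Bernoulli* 17 (2011).

[4] J.-M. Bardet, D. Surgailis. Nonparametric estimation of the local Hurst function of multifractional Gaussian processes. *Stochastic Process. Appl.* 123 (2013).

[5] I. Berkes, W. Liu, W. B. Wu. Komlós–Major–Tusnády approximation under dependence. *Ann. Probab.* 42 (2014).

[6] P. R. Bertrand, M. Fhima, A. Guillin. Local estimation of the Hurst index of multifractional Brownian motion by Increment Ratio Statistic method. arXiv:1010.4849; *ESAIM Probab. Stat.* 17 (2013).

[7] P. J. Bickel, M. Rosenblatt. On some global measures of the deviations of density function estimates. *Ann. Statist.* 1 (1973).

[8] S. Bonnerjee, S. Karmakar. Strong approximations for dependent random fields. arXiv:2610.38202 (2026).

[9] P. Breuer, P. Major. Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.* 13 (1983).

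[10] S. Chatterjee. A new approach to strong embeddings. *Probab. Theory Related Fields* 152 (2012).

[11] W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280 (2015).

[12] P. Erdős, A. Rényi. On a new law of large numbers. *J. Analyse Math.* 23 (1970).

[13] G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[14] A. N. Kolmogorov, Yu. A. Rozanov. On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5 (1960).

[15] J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's and the sample DF, I and II. *Z. Wahrsch. Verw. Gebiete* 32 (1975) and 34 (1976).

[16] M. Ledoux, I. Nourdin, G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25 (2015).

[17] P. Mansanarez, G. Poly, G. Zheng. Breuer–Major–Donsker invariance principle. arXiv:2607.11469 (2026).

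[18] F. Merlevède, E. Rio. Strong approximation for additive functionals of geometrically ergodic Markov chains. *Electron. J. Probab.* 20 (2015).

[19] F. Mies, B. Wilkens. Rough Hurst function estimation. arXiv:2511.10103 (2025).

[20] I. Nourdin, D. Nualart. The functional Breuer–Major theorem. *Probab. Theory Related Fields* 176 (2020).

[21] I. Nourdin, G. Peccati. Stein's method on Wiener chaos. *Probab. Theory Related Fields* 145 (2009).

[22] I. Nourdin, G. Peccati, M. Podolskij. Quantitative Breuer–Major theorems. *Stochastic Process. Appl.* 121 (2011).

[23] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, Springer, 1986.

[24] A. I. Sakhanenko. Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Inst. Mat. SO AN SSSR* 3 (1984).

[25] D. Surgailis, G. Teyssière, M. Vaičiulis. The increment ratio statistic. *J. Multivariate Anal.* 99 (2008).

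[26] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[27] *Sharp dependence conditions for Komlós–Major–Tusnády approximation of stationary processes*. arXiv:2612.25775 (2026).

[28] A. Yu. Zaitsev. Estimates for the strong approximation in multidimensional central limit theorem. *Proc. ICM 2002*; arXiv:math/0304373.
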